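\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\diag}{\operatorname{diag}}
\setlist[itemize]{leftmargin=1.5cm}

\title{Necessary and Sufficient Conditions for Strict Identifiability
of the Endogeneity-Aware Cognitive Diagnostic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal assessments that span two domains can be described by the endogeneity-aware cognitive diagnostic model (EACDM), which regresses $K_1$ endogenous binary attributes on $K_2$ exogenous ones. The existing guarantee of strict identifiability asks for two identity matrices and further items in each block of the unknown $Q$-matrix. We show that two weaker conditions are always necessary: the endogenous block must have distinct nonzero columns, and the exogenous block must have full column rank for every choice of positive loadings. The same conditions are sufficient once each item type has enough response categories or enough repetitions. The amounts needed are explicit, and for the exogenous block they are linear in the number of attributes per item. No single-attribute item is required. We also prove that a block of $K$ attributes can be identified by $K$ five-category items or by $K+1$ three-category items, where earlier conditions use at least $2K+1$. When the response scales may be chosen freely, the shortest strictly identifiable test has exactly $\lceil\log_2(K_1+1)\rceil+K_2$ items.
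\end{abstract}

\section{Introduction}

Patients with Parkinson's disease are rated on many ordinal items, some concerning motor symptoms and others concerning autonomic or cognitive ones. To study how the two groups of symptoms are related, Huang, Ouyang and Kang (2026) introduced the endogeneity-aware cognitive diagnostic model (EACDM). Each domain has its own binary attributes, an ordinal probit model links attributes to items through an unknown $Q$-matrix, and the attributes of one domain follow logistic regressions on those of the other. The fitted coefficients are meaningful only if the response distribution determines them. Proposition~1 of that paper guarantees this when each block of the $Q$-matrix contains two identity matrices and its remaining items separate all attribute profiles. Clinical items often reflect several attributes at once, so the requirement can be hard to meet.

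The condition comes from the theory of restricted latent class models, developed for binary responses by Xu (2017) and Xu and Shang (2018), for ordinal responses by Culpepper (2019), and with covariates by Ouyang and Xu (2022). It has since been relaxed. Culpepper (2023) introduced a weaker notion of completeness, and Lee and Gu (2025) replaced the two identity matrices by two triangular ones, for arbitrary response types. These results keep the division of the items into three groups that goes with Kruskal's theorem (Kruskal, 1977; Allman et al., 2009). In particular, the double triangular condition needs $2K+1$ items for $K$ attributes, including some that measure a single attribute. Exact conditions are known for the DINA model (Gu and Xu, 2021) and for the $Q$-matrix of Boolean factor models (Lin and Xu, 2026), whose response rules differ from the additive rule of the EACDM. For additive models, Gu, Huang and Xu (2026) prove identifiability from the matrix of subject-level expected responses when the loadings have full column rank. The marginal response distribution does not supply that matrix.

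For the EACDM, these results leave open which $Q$-matrices can be strictly identifiable at all. Their $Q$-matrix conditions also treat a five-point item like a binary one, and an endogenous attribute like an exogenous one.

We make three contributions. First, we give one condition for each block that is necessary for strict identifiability, and prove that the pair is sufficient when every item type is measured finely or often enough. Second, we show that ordinal items remove the need for a second identity matrix, and obtain an exact criterion for tests that contain one identity matrix and have no two- or four-category items. Third, we give a general sufficient condition that contains Proposition~1 of Huang et al.\ (2026) and covers tests with no single-attribute items. Throughout, the $Q$-matrix is unknown and nothing is assumed about the covariates beyond full rank.

The proofs use products of functions with prescribed zeros, a device close to that of Xu (2017). That nonnegative functions from a Chebyshev system certify uniqueness of a mixing distribution is classical (Karlin and Studden, 1966), and products of such functions are used in super-resolution (Eftekhari et al., 2018; Kurmanbek and Robeva, 2022). The theorems there take $2n+1$ measurements per coordinate for $n$ atoms, which here would mean $2^{K+1}+1$ categories per item. Our main new tool is an elimination argument on the set of profiles (Lemma~\ref{lem:isolate}), which lowers this to $2s+3$ categories for an item measuring $s$ attributes.

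Section~\ref{sec:setup} describes the model and states the results. Section~\ref{sec:design} draws consequences for test design and compares the conditions with earlier ones. Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Material that follows the references.

\section{Model Setup}\label{sec:setup}

\subsection{Measurement Model for Ordinal Responses}

The items form two known blocks. Block $d=1,2$ has $J_d$ items and measures a profile $\alpha^{(d)}\in\{0,1\}^{K_d}$, where $K_d\ge1$. Item $j$ has response $Y_j\in\{0,\ldots,M_j-1\}$, where $M_j\ge2$. Given the profiles, the responses are independent of one another and of the covariates, and for item $j$ in block $d$,
\[
P(Y_j\ge m\mid\alpha^{(d)}=a)=\Phi\{\mu_j(a)-m+1\},\qquad
\mu_j(a)=\beta_{j0}+\sum_{k=1}^{K_d}\delta_{jk}a_k,
\]
for $m=1,\ldots,M_j-1$. The loadings $\delta_{jk}$ are nonnegative and form a $J_d\times K_d$ matrix $\Delta_d$. The indicators $q_{jk}=I(\delta_{jk}>0)$ form $Q_d$, and $Q=\diag(Q_1,Q_2)$.

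We identify a row $q_j$ with the set of attributes that it measures, and call item $j$ \emph{pure} if $|q_j|=1$. Put
\[
r_j=\lfloor (M_j-1)/2\rfloor ,
\]
so that $r_j$ is $0$ for a binary item, $1$ for three or four categories, and $2$ for five or six. For a row $q$ of a given block, let $n(q)$ be the number of items with that row and $r(q)$ the sum of their $r_j$. Items with the same row need not have the same parameters.

\subsection{Structural Model for the Latent Attributes}

The exogenous profile $\alpha^{(2)}$ has a saturated distribution $\pi^{(2)}$ that does not depend on the covariate vector $Z$, which includes an intercept. Given $\alpha^{(2)}$ and $Z$, the endogenous attributes are independent, with
\[
\logit P(\alpha^{(1)}_k=1\mid\alpha^{(2)},Z)=\lambda_k^\top Z+\gamma_k^\top\alpha^{(2)},\qquad k=1,\ldots,K_1 .
\]
Conditions (A2)--(A4) of Huang et al.\ (2026) are assumed throughout: coefficients and covariates are finite, the design matrix with rows $Z_1^\top,\ldots,Z_N^\top$ has full column rank, and $\pi^{(2)}$ is strictly positive. An intercept-only design is allowed. Their dimension inequality (A1) is not assumed.

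\subsection{Identifiability Conditions}

\begin{definition}
A parameter $(\beta_0,Q,\Delta,\pi^{(2)},\gamma,\lambda)$ is identifiable if every parameter that gives the same response distribution at each $Z_i$ differs from it only by permutations of the attributes within blocks. The second parameter has the same item blocks and the same $K_1,K_2$, but its $Q_1,Q_2$ are arbitrary. The EACDM with matrix $Q$ is strictly identifiable if every parameter with that $Q$-matrix is identifiable.
\end{definition}

The following two conditions depend only on which rows occur in $Q$.
\begin{itemize}
\item[(B1)] The columns of $Q_1$ are nonzero and distinct.
\item[(B2)] For every nonempty $S\subseteq\{1,\ldots,K_2\}$ and every $a\in\{0,1\}^{K_2}$, there is a row $q$ of $Q_2$ such that $q\cap S$ is nonempty and $a$ is constant on $q\cap S$.
\end{itemize}
Condition (B2) says that every nonnegative matrix with support $Q_2$ has linearly independent columns. Such patterns are the \emph{L-matrices} of sign-solvability theory (Klee et al., 1984; Brualdi and Shader, 1995). The next two conditions concern how well each row is measured.
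\begin{itemize}
\item[(R1)] Either $r(q)\ge2^{|q|}$ for all nonzero rows $q$ of $Q_1$, or $n(q)\ge(2K_1+1)2^{K_1+1}$ for all of them.
\item[(R2)] Either $r(q)\ge|q|+1$ for all nonzero rows $q$ of $Q_2$, or $n(q)\ge2|q|+1$ for all of them.
\end{itemize}

\begin{proposition}[Characterization of Strict Identifiability]\label{prop:main}
If the EACDM with matrix $Q$ is strictly identifiable, then (B1) and (B2) hold. Conversely, under (R1) and (R2), Conditions (B1) and (B2) imply strict identifiability, which persists when arbitrary items are added to either block.
\end{proposition}

Thus, on any response scale, a list of item types can be repeated to form a strictly identifiable test if and only if it satisfies (B1) and (B2). When every attribute has a pure ordinal item, the other rows need not be repeated at all.

\begin{proposition}[One Identity Matrix]\label{prop:pure}
The EACDM is strictly identifiable if both blocks satisfy Condition (C1) below.
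\begin{itemize}
\item[(C1)] Every attribute $k$ has a pure item with at least three categories, and $\sum_jq_{jk}r_j\ge2$.
\end{itemize}
If both blocks contain an identity matrix and no item has two or four categories, then (C1) is also necessary.
\end{proposition}

For example, a test of three-category items that contains an identity matrix is strictly identifiable exactly when each attribute is measured at least twice. The last result uses a quantitative form of (B2). For a set $B$ of items, write $r(B)=\sum_{j\in B}r_j$ and $m(B)=\sum_{j\in B}(M_j-1)$.

\begin{definition}\label{def:resolve}
Let $c(B)$ stand for $m(B)$ or for $r(B)-1$. A set of items in block $d$ is $c$-resolving if it has a partition into subsets, called bundles, with the following property. For every nonempty $S\subseteq\{1,\ldots,K_d\}$ and every $a\in\{0,1\}^{K_d}$, there are a bundle $B$ and a set $A$ such that $q_j\cap S=A$ for all $j\in B$, $1\le|A|\le c(B)$, and $a$ is constant on $A$.
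\end{definition}

A $K_d\times K_d$ lower triangular submatrix with unit diagonal is $m$-resolving: take single items as bundles and use row $\min S$. It is $(r-1)$-resolving if its items have at least five categories.

\begin{proposition}[General Sufficient Conditions]\label{prop:general}
A parameter is identifiable if each block satisfies at least one of (C1), (C2) and (C3), where the last two are as follows.
\begin{itemize}
\item[(C2)] The block contains an $(r-1)$-resolving set of items.
\item[(C3)] The block can be partitioned into $I_1,I_2,I_3$ such that $I_1$ and $I_2$ are $m$-resolving and the loading matrix of $I_3$ has distinct nonzero columns.
\end{itemize}
The endogenous block may instead contain a set of items satisfying (B1) and (R1).
\end{proposition}

The idea is as follows. Under (B2), every profile gives some item its smallest or its largest linear predictor, and this remains true after some attributes have been fixed. Removing these extreme values one at a time reduces any set of profiles to a single one, and removes at most $|q|$ values on row $q$. Each removal can be carried out by a nonnegative function of the predictor at the cost of two response categories. One more zero per row then forces any competing model to put the same mass at the remaining point. For the endogenous block, conditional independence makes the distribution of the predictors a convolution with one factor per attribute. The factors can be recovered even when different profiles have the same predictors, which is why (B1) suffices there.

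\section{Consequences for Test Design}\label{sec:design}

\subsection{Test Length}

\begin{corollary}
Every strictly identifiable EACDM has $J_1\ge\lceil\log_2(K_1+1)\rceil$ and $J_2\ge K_2$. Both bounds are attained together, with five categories per exogenous item and sufficiently many per endogenous item. With five categories throughout, $J_d=K_d$ items per block suffice. With three categories throughout, $J_d=K_d+1$ suffice.
\end{corollary}

\begin{proof}
Condition (B1) gives $K_1\le2^{J_1}-1$, and (B2) gives $J_2\ge K_2$. For equality, let $Q_2$ be the identity, let the columns of $Q_1$ be the binary expansions of $1,\ldots,K_1$, take $M_j=2^{|q_j|+1}+1$ in block 1, and apply Proposition~\ref{prop:main}. For the other claims apply Proposition~\ref{prop:pure} to an identity matrix, adding a row of ones in the three-category case.
\end{proof}

Inequality (A1) of Huang et al.\ (2026), which counts the parameters of an unrestricted latent class model, is therefore not necessary for the EACDM. With $K_1=K_2=1$ and one five-category item per block, the model is strictly identifiable, while (A1) reads $24\ge35$.

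\subsection{Comparison with Existing Conditions}

Condition (A5) of Huang et al.\ (2026) implies (C3), because an identity matrix is $m$-resolving and loadings that separate all profiles have distinct nonzero columns. Hence Proposition~\ref{prop:general} contains their Proposition~1. Within the present model, the hypotheses of Lee and Gu (2025), imposed on a block, also imply (C3). Their two triangular matrices are $m$-resolving, their third group measures every attribute, and their nondegeneracy assumption makes the nonzero loadings of an item distinct. Their condition against nested columns is not needed here, although their response model is more general.

For an example outside both results, take the rows $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$, which satisfy (B2). Either block is identified by one seven-category item per row, by three three-category items per row, or by five binary items per row. In the simulation design of Huang et al.\ (2026) with $K_d=3$ and $J_d=36$, all 27 pure items of each block can thus be deleted without losing strict identifiability. The two rows $(1,1,0)$ and $(0,1,1)$ show the difference between the blocks. Two five-category items per row suffice for an endogenous block, whereas no number of items suffices for an exogenous one.

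Unless $\mathrm P=\mathrm{NP}$, no criterion that can be checked in polynomial time can replace (B2). Klee et al.\ (1984) proved that it is NP-complete to decide whether some real matrix with a given sign pattern has dependent columns. Given such a pattern, add for each column $k$ a column $k'$ and a row $\{k,k'\}$, and turn the negative entries of column $k$ into positive entries of column $k'$. The new row forces coordinate $k'$ of a null vector to be a negative multiple of coordinate $k$, so the answer is unchanged. Use this pattern as $Q_2$, repeating each row $2|q|+1$ times, and add one endogenous attribute with one five-category item. By Proposition~\ref{prop:main}, deciding strict identifiability is coNP-hard.

\section{Discussion}\label{sec:discussion}

The results have four limitations. First, sufficiency in Proposition~\ref{prop:main} rests on (R1) and (R2). The bounds $2^{|q|}$, $|q|+1$ and $2|q|+1$ cannot be lowered when $|q|=1$ (Section~\ref{sec:pureproof}), but we do not claim that they are optimal for larger rows, and the second bound in (R1) is crude. We do not know whether (B1) and (B2) suffice whenever all items have five categories. Second, Proposition~\ref{prop:pure} does not decide the case of an attribute measured only by one pure four-category item. Third, the proofs rely on the fixed thresholds and nonnegative main effects of the EACDM. Finally, the results concern strict identifiability. A matrix that violates (B1) or (B2) may still be generically identifiable, and a shortest identifiable test may need a large sample for accurate estimation.

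\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Allman, E.~S., Matias, C. and Rhodes, J.~A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 3099--3132.
\item Brualdi, R.~A. and Shader, B.~L. (1995). \emph{Matrices of Sign-Solvable Linear Systems}. Cambridge University Press.
\item Culpepper, S.~A. (2019). An exploratory diagnostic model for ordinal responses with binary attributes: identifiability and estimation. \emph{Psychometrika} 84, 921--940.
\item Culpepper, S.~A. (2023). A note on weaker conditions for identifying restricted latent class models for binary responses. \emph{Psychometrika} 88, 158--174.
\item Eftekhari, A., Bendory, T. and Tang, G. (2018). Stable super-resolution of images: a theoretical study. arXiv:1805.09513.
\item Gu, Y., Huang, C. and Xu, Z. (2026). CRYSTAL: cluster-geometry-inspired spectral algorithm for binary latent feature models. arXiv:2612.18930.
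\item Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the $Q$-matrix. \emph{Statist. Sinica} 31, 449--472.
\item Huang, Z., Ouyang, J. and Kang, K. (2026). Endogeneity-aware cognitive diagnostic model for multidomain ordinal assessments. arXiv:2608.10913.
\item Karlin, S. and Studden, W.~J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.
\item Klee, V., Ladner, R. and Manber, R. (1984). Signsolvability revisited. \emph{Linear Algebra Appl.} 59, 131--157.
\item Kruskal, J.~B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18, 95--138.
\item Kurmanbek, B. and Robeva, E. (2022). Multivariate super-resolution without separation. arXiv:2210.09979.
\item Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.
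\item Leurgans, S.~E., Ross, R.~T. and Abel, R.~B. (1993). A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.} 14, 1064--1083.
\item Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.
\item Ouyang, J. and Xu, G. (2022). Identifiability of latent class models with covariates. \emph{Psychometrika} 87, 1343--1360.
\item Xu, G. (2017). Identifiability of restricted latent class models with binary responses. \emph{Ann. Statist.} 45, 675--707.
\item Xu, G. and Shang, Z. (2018). Identifying latent structures in restricted latent class models. \emph{J. Amer. Statist. Assoc.} 113, 1284--1295.
\end{list}}

\clearpage
\begin{center}\Large\bfseries Supplementary Material\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminary lemmas}

In this section and the next we consider one block and drop the index $d$. A \emph{block model} is a triple $(\beta_0,\Delta,\rho)$, where $\rho$ is a strictly positive distribution of $\alpha\in\{0,1\}^K$. Let $\nu$ be the distribution of $\mu(\alpha)=\beta_0+\Delta\alpha$. Tildes denote a second block model with the same $K$ and the same response distribution. A subscript $I$ restricts a vector or matrix to the items in $I$, or projects a measure onto them. Let $T_I$ be the matrix with entries $P(Y_I=y\mid\alpha=a)$ and columns indexed by $a$. Measures are nonnegative and finitely supported, inequalities between vectors are coordinatewise, and $e_k$ is the $k$th unit vector.

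Let $\mathcal V_j$ be the span of $1,\Phi(x),\ldots,\Phi(x-M_j+2)$. It is also the span of the category probabilities of item $j$ as functions of its predictor $x$. A \emph{probe} on $I$ is a function $F(x)=\prod_{j\in I}h_j(x_j)$ with $h_j\in\mathcal V_j$. For measures on $\mathbb R^I$, write $\sigma\sim\tilde\sigma$ if they give the same integral to every probe. Then $\nu_I\sim\tilde\nu_I$ for all $I$. We use three elementary facts.
\begin{itemize}
\item[(F1)] If $\sigma\sim\tilde\sigma$, a nonnegative probe that vanishes at all atoms of $\sigma$ also vanishes at all atoms of $\tilde\sigma$.
\item[(F2)] If $\mu_I=\tilde\mu_I$ and $\rho=\tilde\rho$, then for each $j\notin I$ and each probe $G$ on $I$,
\[
\sum_a\rho_a\,G(\mu_I(a))\{\Phi(\mu_j(a))-\Phi(\tilde\mu_j(a))\}=0 .
\]
\item[(F3)] Suppose $\Delta_I$ has distinct nonzero columns. Then $\mu_I(b)=\mu_I(0)$ only for $b=0$. If $b\ne e_k$ and $\mu_I(b)=\mu_I(e_k)$, then $b$ has at least two attributes, and each has a smaller column sum in $\Delta_I$ than attribute $k$.
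\end{itemize}

The first lemma is the standard Chebyshev property.

\begin{lemma}\label{lem:zeros}
Let $E\subset\mathbb R$. If $|E|\le M_j-1$, some $h\in\mathcal V_j$ has zero set exactly $E$. If $|E|\le r_j$, then $h$ can be taken nonnegative.
\end{lemma}

\begin{proof}
Let $n\le M_j-1$. A nontrivial combination of $1,\Phi(x),\ldots,\Phi(x-n+1)$ is either a nonzero constant or has derivative $\Phi'(x)p(e^x)$, with $p$ a nonzero polynomial of degree less than $n$. By Rolle's theorem it has at most $n$ zeros, counted with multiplicity. Take $n=|E|$ and impose a zero at each point of $E$, or take $n=2|E|$ and impose double zeros. These are $n$ linear conditions on $n+1$ coefficients, so there is a nontrivial solution, and it has no further zeros. In the second case all zeros have multiplicity exactly two, so the sign is constant.
\end{proof}

\begin{lemma}[Isolating a profile]\label{lem:isolate}
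Let $I$ be $c$-resolving, with $c(B)\ge1$ for each bundle, and let $W\subseteq\{0,1\}^K$ be nonempty. There are $a^*\in W$ and sets $P_B\subset\mathbb R^B$ with $|P_B|\le c(B)$ such that
\begin{itemize}
\item[(i)] each point of $P_B$ differs from $\mu_B(a^*)$ in every coordinate;
\item[(ii)] each $a\in W\setminus\{a^*\}$ has $\mu_B(a)\in P_B$ for some bundle $B$.
\end{itemize}
Consequently, $T_I$ has full column rank whenever $I$ is $m$-resolving.
\end{lemma}

\begin{proof}
Put $W_0=W$. While $|W_t|\ge2$, let $S_t$ be the set of attributes that are not constant on $W_t$. Apply Definition~\ref{def:resolve} to $S_t$ and any member of $W_t$. This gives a bundle $B_t$ and a nonempty set $A_t\subseteq S_t$ on which that member has a constant value $s_t\in\{0,1\}$. Form $W_{t+1}$ by deleting from $W_t$ all profiles equal to $s_t$ throughout $A_t$. At least one profile is deleted. At least one remains, since the attributes in $A_t$ are not constant on $W_t$. The process therefore ends with one profile $a^*$.

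As $a^*$ survives step $t$, the set $D_t=\{k\in A_t:a^*_k\ne s_t\}$ is nonempty. A profile $a$ deleted at that step agrees with $a^*$ outside $S_t$, so
\begin{equation}\label{eq:deleted}
\mu_j(a)=\mu_j(a^*)+(2s_t-1)\sum_{k\in D_t}\delta_{jk},\qquad j\in B_t,
\end{equation}
and every $\delta_{jk}$ in the sum is positive. Let $P_B$ consist of the vectors \eqref{eq:deleted} over the steps with $B_t=B$. Then (i) and (ii) hold.

To count $P_B$, note that the sets $S_t$ decrease. Hence the sets $A_t$ with $B_t=B$ form a decreasing chain, whose first member $A$ has $|A|\le c(B)$. Among these steps, those with $s_t=s$ give a chain of nonempty subsets $D_t$ of $\{k\in A:a_k^*\ne s\}$. The number of distinct sets in this chain is at most the size of that set. Adding the bounds for $s=0$ and $s=1$ gives $|P_B|\le|A|\le c(B)$.

Finally, let $c=m$ and suppose that $T_Iw=0$, where $w\ne0$ has support $W$. Distribute the points of each $P_B$ among the items of $B$, with at most $M_j-1$ for item $j$. By Lemma~\ref{lem:zeros}, choose $h_j$ to vanish exactly at the $j$th coordinates of its points. The resulting probe $F$ gives $0=\sum_aw_aF(\mu_I(a))=w_{a^*}F(\mu_I(a^*))\ne0$, a contradiction.
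\end{proof}

\begin{lemma}[Using a spare zero]\label{lem:spare}
Let $I$ be partitioned into bundles, with $r_j\ge1$ for all $j\in I$, and let $\sigma\sim\tilde\sigma$ on $\mathbb R^I$. Let $u\in\mathbb R^I$ and $P_B\subset\mathbb R^B$ with $|P_B|<r(B)$. Suppose that each point of $P_B$ differs from $u_B$ in every coordinate, and that each atom $y\ne u$ of $\sigma$ has $y_B\in P_B$ for some $B$. Then some probe $F$ has $F(u)=1$ and vanishes at all other atoms of both measures. In particular, $\sigma\{u\}=\tilde\sigma\{u\}$. If the points of each $P_B$ exceed $u_B$ in every coordinate, then $\tilde\sigma$ has no atom $x\le u$ other than $u$.
\end{lemma}

\begin{proof}
Give item $j$ a total of $r_j$ slots. By Lemma~\ref{lem:zeros}, any placement of points of $\mathbb R^B$ in distinct slots of bundle $B$, for each $B$, defines a nonnegative probe whose $j$th factor vanishes exactly at the $j$th coordinates of the points in the slots of item $j$. Place all points of all $P_B$, and scale the resulting probe $F$ so that $F(u)=1$. It vanishes at the other atoms of $\sigma$.

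Suppose that $x\ne u$ is an atom of $\tilde\sigma$ with $F(x)>0$. Choose $j$ with $x_j\ne u_j$. Its bundle $B$ has a free slot, belonging to some item $i$. If $x_i\ne u_i$, put $u_B$ in that slot. If $x_i=u_i$, put $u_B$ in a slot of item $j$, and move the previous occupant $y$, if any, to the free slot; note that $y_i\ne u_i=x_i$. In either case the new probe is positive at $x$ and vanishes at every atom of $\sigma$, contrary to (F1). Under the last hypothesis, $F$ is positive at every $x\le u$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $v_k$ and $\tilde v_k$, $k=1,\ldots,K$, be nonnegative vectors, with all $v_k\ne0$. Let $\alpha$ and $\tilde\alpha$ have independent Bernoulli coordinates with means $p_k,\tilde p_k\in(0,1)$. If $u+\sum_k\alpha_kv_k$ and $\tilde u+\sum_k\tilde\alpha_k\tilde v_k$ have the same distribution, then $u=\tilde u$ and the pairs $(v_k,p_k)$ and $(\tilde v_k,\tilde p_k)$ agree up to order.
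\end{lemma}

\begin{proof}
Comparing the smallest atoms gives $u=\tilde u$. Choose a strictly positive vector $\ell$ such that $v\mapsto\ell^\top v$ is injective on the set of all $v_k$ and $\tilde v_k$. For every complex $\zeta$,
\[
\prod_k(1-p_k+p_ke^{\zeta\ell^\top v_k})=\prod_k(1-\tilde p_k+\tilde p_ke^{\zeta\ell^\top\tilde v_k}).
\]
A factor with $v\ne0$ has zeros $\{-\logit p+(2n+1)\pi\mathrm i\}/\ell^\top v$, $n\in\mathbb Z$, and a factor with $v=0$ has none. A zero of the product with least positive imaginary part is thus the $n=0$ zero of some factor on each side. These two factors have the same $\ell^\top v$, hence the same $v$, and the same $p$. Cancel them and repeat.
\end{proof}

\section{Identification of a single block}

\begin{lemma}\label{lem:block}
If the first block model satisfies (C1), (C2) or (C3), then the two models agree up to a permutation of the attributes, and $T_I$ has full column rank for some $I$.
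\end{lemma}

\begin{proof}
Under (C1) and (C2) we first find a set $I$ such that $T_I$ has full column rank and $\nu_I=\tilde\nu_I$.

\emph{Condition (C1).} Let $j_k$ be a pure item for attribute $k$ with $r_{j_k}\ge1$, and let $u_k^0<u_k^1$ be its two predictors. If $r_{j_k}\ge2$, put $i_k=j_k$. Otherwise let $i_k$ be another item that measures $k$ and has $r_{i_k}\ge1$. In that case $i_k$ is none of the $j_l$.

Fix an atom $x$ of $\tilde\nu$. Call a profile $a$ compatible if $x_{j_l}\ne u_l^{1-a_l}$ for all $l$. At least one profile is compatible. For such a profile and a given $k$, put a zero at $u_l^{1-a_l}$ on each item $j_l$, and one more at $\mu_{i_k}(a)$ on item $i_k$. Lemma~\ref{lem:zeros} gives a nonnegative probe with exactly these zeros, and it vanishes at all atoms of $\nu$. By (F1), $x_{i_k}=\mu_{i_k}(a)$. If $x_{j_k}\notin\{u_k^0,u_k^1\}$, then flipping $a_k$ preserves compatibility but changes $\mu_{i_k}(a)$, a contradiction. So for $I=\{j_1,\ldots,j_K\}$, all atoms of $\tilde\nu_I$ are among the points $\mu_I(a)$. By Lemma~\ref{lem:isolate}, $T_I$ has full column rank, and hence $\nu_I=\tilde\nu_I$.

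\emph{Condition (C2).} Drop from the resolving set all binary items and all bundles with $r(B)\le1$. The remaining set $I$ is still $(r-1)$-resolving. It is therefore $m$-resolving, so $T_I$ has full column rank. Write $\nu_I-\tilde\nu_I=\sigma-\tilde\sigma$, where $\sigma$ and $\tilde\sigma$ have disjoint supports. Then $\sigma\sim\tilde\sigma$, and in particular their total masses agree. If they are nonzero, apply Lemma~\ref{lem:isolate} to $W=\{a:\sigma\{\mu_I(a)\}>0\}$, and then Lemma~\ref{lem:spare} with $u=\mu_I(a^*)$. This gives $\tilde\sigma\{u\}=\sigma\{u\}>0$, a contradiction. Hence $\nu_I=\tilde\nu_I$.

\emph{Conclusion under (C1) and (C2).} Full rank implies that the $2^K$ points $\mu_I(a)$ are distinct. The points $\tilde\mu_I(a)$ form the same set, so they are distinct too. Give both sets of profiles the uniform distribution and apply Lemma~\ref{lem:factor}. After a permutation of attributes we get $\mu_I=\tilde\mu_I$, and hence $\rho=\tilde\rho$. For $j\notin I$, (F2) and the full rank of $T_I$ give $\mu_j=\tilde\mu_j$.

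\emph{Condition (C3).} We adapt the simultaneous diagonalization argument of Leurgans et al.\ (1993) to allow repeated eigenvalues. By Lemma~\ref{lem:isolate}, $U=T_{I_1}$ and $V=T_{I_2}$ have rank $2^K$. With $\Pi=\diag(\rho)$, the matrix $U\Pi V^\top=\tilde U\tilde\Pi\tilde V^\top$ has rank $2^K$. Therefore $\tilde U=UH$ for an invertible $H$, and $\Pi V^\top=H\tilde\Pi\tilde V^\top$. For $j\in I_3$, put $\Lambda_j=\diag\{\Phi(\mu_j(a))\}$. The joint probabilities of $Y_{I_1}$, $Y_{I_2}$ and the event $Y_j\ge1$ give $U\Lambda_j\Pi V^\top=\tilde U\tilde\Lambda_j\tilde\Pi\tilde V^\top$, so $\Lambda_jH=H\tilde\Lambda_j$. Thus $H_{ab}=0$ unless $\mu_{I_3}(a)=\tilde\mu_{I_3}(b)$.

Let $E_x$ be the diagonal indicator matrix of $\{a:\mu_{I_3}(a)=x\}$. We have shown that $E_xH=H\tilde E_x$, so $E_x$ and $\tilde E_x$ have the same rank for every $x$. By Lemma~\ref{lem:factor} with uniform profiles, we may relabel the second model so that $\mu_{I_3}=\tilde\mu_{I_3}$. Also $UE_x\Pi V^\top=\tilde U\tilde E_x\tilde\Pi\tilde V^\top$. In terms of columns, for each level set $L$ of $\mu_{I_3}$,
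\begin{equation}\label{eq:level}
\sum_{a\in L}\rho_aU_aV_a^\top=\sum_{a\in L}\tilde\rho_a\tilde U_a\tilde V_a^\top .
\end{equation}
The columns are probability vectors that determine the predictors of their items. By (F3) we may take $L=\{0\}$, which gives $\beta_0=\tilde\beta_0$.

We now prove $\mu(e_k)=\tilde\mu(e_k)$ in increasing order of the column sums of $\Delta_{I_3}$. Let $L$ contain $e_k$. By (F3), the induction hypothesis and additivity, $\mu(b)=\tilde\mu(b)$ for all other $b\in L$. So \eqref{eq:level} becomes
\[
\rho_{e_k}U_{e_k}V_{e_k}^\top+\sum_{b\in L\setminus\{e_k\}}(\rho_b-\tilde\rho_b)U_bV_b^\top
=\tilde\rho_{e_k}\tilde U_{e_k}\tilde V_{e_k}^\top .
\]
The rank of the left side is its number of nonzero coefficients, and the right side has rank one. The sum therefore vanishes, and $\mu(e_k)=\tilde\mu(e_k)$. Thus $\Delta=\tilde\Delta$, and $U\rho=U\tilde\rho$ gives $\rho=\tilde\rho$.
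\end{proof}

\begin{lemma}\label{lem:indep}
Suppose that $\rho$ and $\tilde\rho$ are product distributions and that some set of items in the first model satisfies (B1) and (R1). Then the two models agree up to a permutation of the attributes.
\end{lemma}

\begin{proof}
\emph{First alternative of (R1).} Let $I$ consist of the items in the given set that have a nonzero row and $r_j\ge1$. Bundle them by row, so that the bundle $B$ with row $q$ has $r(B)\ge2^{|q|}$. Let $v_k$ and $\tilde v_k$ be the columns of $\Delta_I$ and $\tilde\Delta_I$, and let $w_k$ and $\tilde w_k$ be the odds of the attributes.

\emph{Step 1: intercepts.} The measure $\nu_B$ has fewer than $2^{|q|}$ atoms other than $\beta_{0,B}$, and each exceeds $\beta_{0,B}$ in every coordinate. Lemma~\ref{lem:spare} gives a probe $F_B$ on $B$ that equals the indicator of $\beta_{0,B}$ on the supports of $\nu_B$ and $\tilde\nu_B$. It also shows that $\beta_{0,B}$ is a minimal atom of $\tilde\nu_B$, so $\tilde\beta_{0,B}=\beta_{0,B}$. The probe $\prod_BF_B$ shows that $\nu_I$ and $\tilde\nu_I$ give the same mass to $\beta_{0,I}$. Move the origin to this point and divide both measures by that mass. Writing $\varepsilon_v$ for the unit mass at $v$, the first measure becomes the convolution of the factors $\varepsilon_0+w_k\varepsilon_{v_k}$. The second becomes the convolution of the factors $\varepsilon_0+\tilde w_l\varepsilon_{\tilde v_l}$ with $\tilde v_l\ne0$.

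\emph{Step 2: factors.} Define the \emph{hull} of a factor as the union of the bundles on which its vector is not identically zero. We show by induction on $|C|$ that the two models have the same factors with hull $C$, for each nonempty union of bundles $C$. Let $\kappa$ be the convolution of the factors whose hulls are proper subsets of $C$. By induction it is common to both models. Let $\xi$ and $\tilde\xi$ be the convolutions of the factors with hull $C$. Multiplication by $\prod_{B\not\subseteq C}F_B$ removes exactly the atoms that are nonzero outside $C$. Since all vectors are nonnegative, it follows that
\[
\kappa*\xi\sim\kappa*\tilde\xi\quad\text{on }\mathbb R^C .
\]
In particular, $\xi$ and $\tilde\xi$ have equal total mass. By (B1), $\xi$ has at most one factor. If it has none, equality of the masses shows that $\tilde\xi$ has none. Otherwise $\xi=\varepsilon_0+w_k\varepsilon_{v_k}$ for some $k$. With $l$ ranging over the factors of $\tilde\xi$, we then have
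\begin{equation}\label{eq:mass}
1+w_k=\prod_l(1+\tilde w_l).
\end{equation}
Subtracting $\kappa$ gives $\sigma\sim\tilde\sigma$ for the nonnegative measures $\sigma=w_k\,\kappa*\varepsilon_{v_k}$ and $\tilde\sigma=\kappa*(\tilde\xi-\varepsilon_0)$. For $B\subseteq C$, let $P_B$ consist of the points $(v_k+y)_B$, where $y$ is an atom of $\kappa$ with $y_B\ne0$. Each such $y$ is a sum of columns of the first model. Hence $|P_B|<2^{|q|}$, and the points of $P_B$ exceed $(v_k)_B$ in every coordinate. Lemma~\ref{lem:spare} with $u=v_k$ now gives a probe $F^{(k)}$ on $C$. It also shows that $\tilde\sigma\{v_k\}=w_k$ and that no other atom of $\tilde\sigma$ lies below $v_k$.

Each $\tilde v_l$ is an atom of $\tilde\sigma$. Every term in the expansion of $\tilde\sigma$ is located at a sum of nonzero nonnegative vectors that includes some $\tilde v_l$. A term located at $v_k$ must therefore consist of a single $\tilde v_l=v_k$. Thus $w_k=\sum_{l:\tilde v_l=v_k}\tilde w_l$. Together with \eqref{eq:mass}, this forces $\tilde\xi$ to have exactly one factor, equal to $\xi$. The induction is complete. All $K$ factors are now matched, so after relabeling, $\mu_I=\tilde\mu_I$ and $\rho=\tilde\rho$.

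\emph{Step 3: other items.} Let $j\notin I$. Taking $G=\prod_BF_B$ in (F2) gives $\beta_{j0}=\tilde\beta_{j0}$. For attribute $k$ with hull $C$, take $G=F^{(k)}\prod_{B\not\subseteq C}F_B$. It equals one at the profile $e_k$. Any other profile at which it is nonzero involves only attributes whose hulls are proper subsets of $C$. Induction on $|C|$ in (F2) gives $\delta_{jk}=\tilde\delta_{jk}$.

\emph{Second alternative of (R1).} Put $n=2^{K+1}$, and let $X$ be the union of the supports of $\nu$ and $\tilde\nu$. It has at most $n$ points and affine dimension at most $2K+1$. Start with $I$ equal to the set of all items. While two distinct points of the projection $X_I$ differ in fewer than $n$ coordinates, remove those coordinates from $I$. Each removal merges two points and so lowers the affine dimension. Fewer than $(2K+1)n$ items are removed in total. Every nonzero row of the given set therefore survives, and $\Delta_I$ has distinct nonzero columns.

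At the end, distinct points of $X_I$ differ in at least $n$ coordinates. Given $u\in X_I$, we can therefore assign to each other point its own coordinate in which it differs from $u$. Lemma~\ref{lem:zeros} yields a probe $G_u$ that is nonzero at $u$ and zero on the rest of $X_I$. Hence $\nu_I=\tilde\nu_I$, and Lemma~\ref{lem:factor} gives $\mu_I=\tilde\mu_I$ and $\rho=\tilde\rho$ after relabeling. For $j\notin I$, use $G_u$ in (F2), first with $u=\mu_I(0)$ and then with $u=\mu_I(e_k)$ in increasing order of the column sums. By (F3), this gives $\beta_{j0}=\tilde\beta_{j0}$ and $\delta_{jk}=\tilde\delta_{jk}$ for all $k$.
\end{proof}

\section{Main proofs of identifiability}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
Consider a second parameter with the same response distributions. The responses $Y^{(2)}$ of block 2 follow a block model with $\rho=\pi^{(2)}$. By Lemma~\ref{lem:block}, after relabeling, the two parameters have the same $\pi^{(2)}$ and the same intercepts and loadings in block 2. The matrix $T$ of that block has full column rank. For every design point $z$,
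\[
P(Y^{(1)}=y,Y^{(2)}=y'\mid z)=\sum_aT_{y'a}\,\pi^{(2)}_a\,P(Y^{(1)}=y\mid\alpha^{(2)}=a,z).
\]
Applying a left inverse of $T$ shows that the distribution of $Y^{(1)}$ given $(a,z)$ is the same under both parameters.

For fixed $(a,z)$, both conditional distributions are block models with independent attributes. By Lemma~\ref{lem:block} or Lemma~\ref{lem:indep}, the intercepts agree, and some permutation matches the columns of $\Delta_1$ and $\tilde\Delta_1$ together with the attribute probabilities. Each of the hypotheses makes the columns of $\Delta_1$ distinct, so this permutation does not depend on $(a,z)$. After relabeling,
\[
\lambda_k^\top Z_i+\gamma_k^\top a=\tilde\lambda_k^\top Z_i+\tilde\gamma_k^\top a\qquad\text{for all }k,\ i\text{ and }a .
\]
Taking $a=0$ and using the full rank of the design gives $\lambda=\tilde\lambda$. Taking unit vectors $a$ gives $\gamma=\tilde\gamma$. The loadings determine $Q$.
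\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}
\emph{Sufficiency.} By Proposition~\ref{prop:general}, it is enough to show that block 2 satisfies (C2) or (C3). Suppose first that $r(q)\ge|q|+1$ for all nonzero rows. Bundle the items by row. Since $|q\cap S|\le r(q)-1$, Condition (B2) gives (C2). Suppose instead that $n(q)\ge2|q|+1$ for all nonzero rows. Put $|q|$ items with row $q$ in each of $I_1$ and $I_2$, and all remaining items in $I_3$. By (B2), $I_1$ and $I_2$ are $m$-resolving. Every nonzero row occurs in $I_3$. Its columns are nonzero by (B2) with $S=\{k\}$, and distinct by (B2) with $S=\{k,l\}$ and $a_k\ne a_l$. So (C3) holds. The hypotheses of Proposition~\ref{prop:general} are preserved when items are added.

\emph{Necessity of (B2).} Suppose that (B2) fails for $(S,a)$, and put $S^s=\{k\in S:a_k=s\}$ for $s=0,1$. Every row of $Q_2$ meets both $S^0$ and $S^1$ or neither. Set $\delta_{jk}=1/|q_j\cap S^s|$ for $k\in q_j\cap S^s$, and set the other active loadings to one. The indicator vectors of $S^0$ and $S^1$ are then distinct profiles with the same predictors. With $\gamma=0$, moving probability from one of them to the other does not change the response distribution. This gives infinitely many equivalent parameters, whereas there are only finitely many relabelings.

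The same construction gives a loading matrix with dependent columns. Conversely, if $\Delta_2v=0$ with $v\ne0$, then (B2) fails for $S=\{k:v_k\ne0\}$ and $a_k=I(v_k>0)$. This verifies the known equivalence between (B2) and the L-matrix property.

\emph{Necessity of (B1).} If column $k$ of $Q_1$ is zero, then $(\lambda_k,\gamma_k)$ does not affect the responses. If columns $k$ and $l$ are equal, give them equal loadings, so that the responses depend on these two attributes only through $\alpha^{(1)}_k+\alpha^{(1)}_l$. Write $t=\alpha^{(2)}_1$. Let the logits of the two attributes be $(2t,\,1+2t)$ under one parameter and $(3t,\,1+t)$ under another, with everything else the same. Under both, the unordered pair of logits is $\{0,1\}$ when $t=0$ and $\{2,3\}$ when $t=1$. The response distributions therefore agree. The parameters are not relabelings of each other, because the entries of $\gamma$ form different multisets.
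\end{proof}

\subsection{Proof of Proposition~\ref{prop:pure}}\label{sec:pureproof}

\begin{proof}
Sufficiency is part of Proposition~\ref{prop:general}. Suppose that every attribute has a pure item, no item has two or four categories, and (C1) fails. Then some attribute $k$ is measured by only one item $j$, which is pure and has three categories. Take $\gamma=0$, set all covariate coefficients except the intercepts to zero, and let $\pi^{(2)}$ be a product distribution. Then $Y_j$ is independent of all other responses. The three numbers $\beta_{j0}$, $\delta_{jk}$ and $P(\alpha_k=1)$ vary over an open set, and they affect the response distribution only through the two free category probabilities of $Y_j$. By invariance of domain, a continuous map from a nonempty open subset of $\mathbb R^3$ to $\mathbb R^2$ is not injective. So two different triples give the same response distribution. The two parameters are not relabelings of each other, since relabeling preserves the intercept of item $j$, its nonzero loading, and the prevalence of the attribute that it measures.
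\end{proof}

The example in this proof has $|q|=1$ and $r(q)=1$. The same argument applies to an attribute measured only by two pure binary items, where five parameters determine three probabilities and $n(q)=2$. Hence the bounds $2^{|q|}$, $|q|+1$ and $2|q|+1$ in (R1) and (R2) cannot be lowered for $|q|=1$.

\end{document}
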